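\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Optimal Age of Information for Diffuse and Nested Probing in Energy-Harvesting Random Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhao and Yang compared three reactions to a failed probe in an energy-harvesting random access network. They found that letting every charged node contend gives the lowest Age of Information (AoI). We ask whether another rule can do better. We allow $n$ nodes, any fixed number $k$ of probing mini-slots with success/failure feedback, and decisions that depend on ages, batteries and the entire history. Two restrictions are imposed. A protocol is \emph{diffuse} if each node has a vanishing chance of contending in any given round. It is \emph{nested} if nodes that collide have retry patterns ordered by inclusion, which is automatic for $k\le1$. With unlimited batteries and total harvesting rate tending to $\lambda$, the minimum AoI in this class is $(1+o(1))n/(2\Theta_k(\lambda))$, where $\Theta_k$ is given by an explicit recursion. It is attained by drawing new contenders in every slot from the nodes above an age threshold, whose number is broadcast. With one mini-slot and ample energy, the minimum is about $0.8327n$, against $0.9641n$ for MiSTA. We also find the exact harvesting rate below which probing is asymptotically useless to all diffuse protocols. Without nestedness the optimum remains open in general for $k\ge2$, but with ample energy it is asymptotically less than $10\%$ lower.
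\end{abstract}

\section{Introduction}
A sensor that lives on harvested energy pays twice for a collision: it loses an update, and it must recharge. The Age of Information (AoI) of a single energy-harvesting (EH) source has been studied in depth \cite{yates,wu}. For random access networks, most results evaluate and tune a given access rule \cite{zhao,ngo}.

Li, Zhao and Yang \cite{li} placed a cheap probe before the expensive data packet and asked what should happen when it fails. The data slot can be closed (SAFC), opened to the nodes that probed (RUC), or opened to all charged nodes (AUC). Their analysis and simulations favor AUC. This leaves open whether a better rule exists, what to do with several probes, and how small the AoI can be.

Without energy constraints, threshold ALOHA achieves an AoI of $1.4169n$ \cite{yavascan}, and a stabilized version achieves $en/2$ \cite{chen}. MiSTA adds one mini-slot with an RUC-type rule and reaches $0.9641n$ \cite{mista}. Optimal rules for obtaining a first success are known for timer-based selection \cite{shah}, for two parties \cite{wang}, and for certain small populations that learn the number of transmitters \cite{neely}. These results do not cover a large population that hears only success or failure and pays for each transmission.

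The obstacle to a converse is that failures carry information. Suppose a Poisson number of nodes with mean $3$ probe and fail, and each retries with probability $1/3$. The retry succeeds with probability $(e^{-1}-e^{-3})/(1-3e^{-3})>1/e$. Hence the usual ALOHA bound cannot be applied slot by slot. We instead couple the nodes in a failed slot with a Poisson population, in such a way that the surplus nodes can only do harm.

Our results are the following.
\begin{itemize}
\item We determine the asymptotically minimum AoI of diffuse nested protocols with unlimited batteries, for every number of mini-slots, packet cost and harvesting rate. A version of AUC with an age threshold is optimal. The proof treats the coupled network directly, with no mean-field assumption.
\item With one mini-slot, the setting of \cite{li}, this is the optimum over all diffuse protocols. For any number of mini-slots, we find the harvesting rate at which probing starts to help diffuse protocols.
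\item We prove a weaker converse that does not need nestedness. With ample energy it is within $10\%$ of the achievable AoI.
\end{itemize}

\section{System Model}

\subsection{Network Configuration}
We use the model of \cite{li}, with $k\ge0$ mini-slots in place of one. There are $n$ nodes and an access point (AP). A round consists of mini-slots $1,\dots,k$ and a data slot, numbered $K=k+1$. In every round each node independently harvests one energy unit with probability $\xi>0$. A probe costs one unit and a packet costs $M\ge1$ units. Batteries have finite initial charge and unlimited capacity. Our lower bounds hold for any capacity.

After each mini-slot the AP announces only whether exactly one node probed. At the first such success probing stops, and the winner sends a fresh packet without interference. If all mini-slots fail, the data slot is open, and it delivers a packet when exactly one node transmits. The constants $k$ and $M$ are fixed as $n$ grows.

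\subsection{Transmission Protocols}
Until the channel is reserved, a node hears only failures. Its behavior in a round is therefore described by a \emph{plan} $S\subseteq\{1,\dots,K\}$, the set of slots in which it transmits if there has been no success so far. Let $N_j$ be the number of plans that contain $j$. The round delivers a packet if and only if $N_j=1$ for some $j$.

Let $\mathcal H_t$ be the history before round $t$, including transmissions, ages, battery levels, AP broadcasts and shared randomness. A \emph{protocol} is any rule that never overdraws a battery and draws the plans of round $t$ independently given $\mathcal H_t$. Their distributions may differ between nodes and depend arbitrarily on $\mathcal H_t$. We use two properties.

\begin{itemize}
\item \emph{Diffuse.} A protocol is $\epsilon$-diffuse if, given $\mathcal H_t$, each plan is nonempty with probability at most $\epsilon$. Throughout, $0<\epsilon\le1/e$. A sequence of protocols is diffuse if $\epsilon\to0$.
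\item \emph{Nested.} A family of plans is nested if, for every $j$, the sets $S\cap\{j+1,\dots,K\}$ of its members $S\ni j$ are totally ordered by inclusion. A protocol is nested if, in each round, the plans that any of the nodes can draw form one nested family.
\end{itemize}

Diffuseness describes ALOHA-type access. If the probing and fallback probabilities in \cite{li} are $q$ and $\eta$, then RUC and SAFC have $\epsilon=q$, and AUC has $\epsilon\le q+\eta$. Some such condition is necessary, since round-robin scheduling has no collisions at all. The condition also excludes splitting algorithms that run across rounds.

Each of the following families is nested:
\begin{itemize}
\item all plans, when $k\le1$;
\item all sets of consecutive slots, so that a node may enter at any slot and persist for any length of time;
\item all plans with at most one probe, with or without the data slot;
\item all plans $\{j\ge a:u\le u_j\}$, where a node chooses its entry slot $a$ and rank $u$, and the thresholds $u_j$ are common.
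\end{itemize}

Our protocol, \emph{threshold AUC}, has a load vector $g\in[0,1]^K$ and integer parameters $\Gamma$ and $m>K$. A node is \emph{stale} if its age exceeds $\Gamma$. The AP acknowledges deliveries and broadcasts the number $Q$ of stale nodes. Each stale node holding at least $M+1$ units picks the plan $\{j\}$ with probability $g_j/\max\{Q,m\}$, for $j=1,\dots,K$, and otherwise stays silent. This protocol is nested and $(K/m)$-diffuse. It combines the fallback idea of \cite{li} with the age thresholds of \cite{yavascan,chen}.

\subsection{Performance Metric}
The age $\Delta_i(t)\ge1$ of node $i$ equals $1$ if it delivered a packet in round $t-1$, and equals $\Delta_i(t-1)+1$ otherwise. The network-average AoI is
\begin{equation}
\bar\Delta=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\Delta_i(t).
\end{equation}

\section{Analysis}

\subsection{Unified Analysis}
Write $\phi(x)=1-xe^{-x}$ and $\rho=\phi(1)=1-1/e$. Suppose first that each slot $j$ receives its own independent Poisson number of contenders, with mean $g_j$. No success precedes slot $j$ with probability $\pi_j=\prod_{l<j}\phi(g_l)$. The throughput and the energy per round are
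\begin{align}
\theta(g)&=1-\prod_{j=1}^K\phi(g_j),\\
\mathcal E(g)&=\sum_{j=1}^k\pi_jg_j\bigl(1+Me^{-g_j}\bigr)+\pi_KMg_K.
\end{align}
For $0<\lambda\le\infty$, define
\begin{equation}\label{eq:Theta}
\Theta_k(\lambda)=\max\{\theta(g):g\in[0,1]^K,\ \mathcal E(g)\le\lambda\}.
\end{equation}
When all loads equal $1$, the energy is $\bar\lambda_k=M+e(1-\rho^k)$.

Fix an energy price $\beta\in[0,1/M]$. The \emph{payoff} of a round is
\[
W=\mathbf 1\{\text{delivery}\}-\beta\cdot(\text{energy spent}).
\]
Put $(R_j,c_j)=(1-\beta M,1)$ for $j\le k$, and $(R_K,c_K)=(1,M)$. Starting from $J_{K+1}=0$, define
\begin{equation}\label{eq:J}
J_j=\max_{0\le x\le1}\bigl\{R_jxe^{-x}-\beta c_jx+\phi(x)J_{j+1}\bigr\}.
\end{equation}
This recursion solves \eqref{eq:Theta}.

\begin{lemma}\label{lem:dual}
The maximizer $g_j(\beta)$ in \eqref{eq:J} is unique. It is $0$ if $R_j-J_{j+1}\le\beta c_j$, and otherwise it is the root in $(0,1]$ of
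\begin{equation}\label{eq:load}
(1-x)e^{-x}=\frac{\beta c_j}{R_j-J_{j+1}}.
\end{equation}
For each finite $\lambda>0$ there is a price $\beta<1/M$ such that $\mathcal E(g(\beta))=\min\{\lambda,\bar\lambda_k\}$, the vector $g(\beta)$ is the only maximizer in \eqref{eq:Theta}, and
\begin{equation}\label{eq:dual}
\Theta_k(\lambda)=J_1+\beta\lambda.
\end{equation}
The function $\Theta_k$ is continuous, and it equals $1-\rho^K$ for $\lambda\ge\bar\lambda_k$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:dual}.
\end{IEEEproof}

We now let nodes transmit repeatedly. In a \emph{Poisson population}, the numbers of nodes holding the different nonempty plans are independent Poisson variables. Its \emph{support} is the family of plans with positive mean. The next lemma is the main step. It says that no nested pattern of retries improves on new contenders.

\begin{lemma}\label{lem:nested}
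Every Poisson population with nested support satisfies $\E W\le J_1$, for every $\beta\in[0,1/M]$. In particular, it fails to deliver with probability at least $(1-1/e)^K$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:nested}.
\end{IEEEproof}

For arbitrary plans we obtain the base $e^{-1/(e-1)}\approx0.559$ in place of $1-1/e\approx0.632$.

\begin{lemma}\label{lem:general}
Every Poisson population fails to deliver with probability at least $e^{-K/(e-1)}$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:general}.
\end{IEEEproof}

To pass to finite networks, let $L=\ln(1/\epsilon)$ and
\begin{equation}
r(\epsilon)=2\sqrt{KL\epsilon}\,\bigl[1+(k+M)(2KL+1)\bigr].
\end{equation}
This error does not depend on $n$, and it tends to $0$ with $\epsilon$.

\begin{lemma}\label{lem:poisson}
Take independent plans, each nonempty with probability at most $\epsilon$. There is a Poisson population whose payoff $\widetilde W$ satisfies $\E W\le\E\widetilde W+r(\epsilon)$ for all $\beta\in[0,1/M]$. Its support is nested if the original plans come from a nested family.
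\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:poisson}.
\end{IEEEproof}

Let $\Delta_n^*$ be the infimum of $\E\bar\Delta$ over nested $\epsilon_n$-diffuse protocols, where $\epsilon_n\to0$ and $\epsilon_n\ge Kn^{-2/3}$.

\begin{theorem}\label{thm:main}
(a) For all $n$ and $\xi$, every nested $\epsilon$-diffuse protocol satisfies, almost surely,
\begin{equation}
\bar\Delta\ge\frac{n}{2\bigl(\Theta_k(n\xi)+r(\epsilon)\bigr)}.
\end{equation}

(b) Let batteries be unlimited, and let $n\xi\to\lambda\in(0,\infty]$. Fix $g\ne0$ with $\mathcal E(g)<\lambda$. For large $n$, threshold AUC with $m=\lceil n^{2/3}\rceil$ and $\Gamma=\lfloor(n-3m)/\theta(g)\rfloor$ satisfies, almost surely,
\begin{equation}
\bar\Delta\le\frac{n}{2\theta(g)}+O(n^{2/3}).
\end{equation}
Consequently,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{\Delta_n^*}{n}=\frac1{2\Theta_k(\lambda)}.
\end{equation}
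\end{theorem}
\begin{IEEEproof}
For (a), take $\beta$ from Lemma~\ref{lem:dual} with $\lambda=n\xi$. By Lemmas~\ref{lem:nested} and~\ref{lem:poisson}, the payoff of round $t$ has conditional mean at most $J_1+r(\epsilon)$ given $\mathcal H_t$. Payoffs are bounded for fixed $n$, so the martingale strong law gives the same bound for their long-run average. The long-run energy use is at most $n\xi$ per round. Hence the number $D$ of deliveries in the first $T$ rounds satisfies, almost surely,
\[
\limsup_{T\to\infty}D/T\le J_1+\beta n\xi+r(\epsilon)=\Theta_k(n\xi)+r(\epsilon).
\]

We convert throughput to age by the standard convexity argument; see \cite[Prop.~1]{chen}. If node $i$ has $D_i$ deliveries, its age increases along at most $D_i+1$ runs of total length $T$. Thus $\sum_{t\le T}\Delta_i(t)\ge T^2/(2(D_i+1))$. By Jensen's inequality, the average over nodes and rounds is at least $nT/(2(D+n))$. This proves (a).

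The upper bound in (b) is proved in Appendix~\ref{app:ach}. By continuity of $\Theta_k$, the supremum of $\theta(g)$ subject to $\mathcal E(g)<\lambda$ is $\Theta_k(\lambda)$, which gives \eqref{eq:limit}.
\end{IEEEproof}

\begin{theorem}\label{thm:general}
Every $\epsilon$-diffuse protocol, nested or not, satisfies, almost surely,
\begin{equation}
\bar\Delta\ge\frac{n}{2\bigl(1-e^{-K/(e-1)}+r(\epsilon)\bigr)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Repeat the proof of Theorem~\ref{thm:main}(a) with $\beta=0$, using Lemma~\ref{lem:general} in place of Lemma~\ref{lem:nested}.
\end{IEEEproof}

\subsection{Case Studies}
In this subsection batteries are unlimited and $n\xi\to\lambda$.

\subsubsection{One Mini-Slot}
Here every protocol is nested, so Theorem~\ref{thm:main} covers every possible reaction to a failed probe.

\begin{corollary}
For $k=1$, the best asymptotic value of $\bar\Delta/n$ over all diffuse protocols is $1/(2\Theta_1(\lambda))$. For $\lambda\ge M+1$ this equals
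\begin{equation}
\frac{e^2}{2(2e-1)}\approx0.8327.
\end{equation}
\end{corollary}

This is half the limit of the optimized AUC formula of \cite{li} in the energy-sufficient regime. It is also below the constant $0.9641$ of MiSTA, which does not use a broadcast of $Q$. The fallback rule matters in that comparison. For a Poisson population, an RUC-type rule delivers with probability $e^{-b}(b+ae^{-a})$, where $b$ is the mean number of probers that plan to retry and $a$ is the mean number that do not. This is at most $e^{1/e-1}\approx0.531$, whereas $1-\rho^2\approx0.600$.

\subsubsection{Scarce Energy}
Let $h_0$ be the root in $(0,1)$ of
\begin{equation}\label{eq:h0}
M(e^h-1+h-h^2)=1-h,
\end{equation}
and put $\underline\lambda=Mh_0$. The root is unique because the left side increases and the right side decreases.

\begin{corollary}\label{cor:scarce}
Let $k\ge1$. If $\lambda\le\underline\lambda$, the best asymptotic value of $\bar\Delta/n$ over all diffuse protocols, nested or not, is $Me^{\lambda/M}/(2\lambda)$. It is approached without probing. If $\lambda>\underline\lambda$, then $\Theta_k(\lambda)>\Theta_0(\lambda)$, so probing strictly helps.
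\end{corollary}
\begin{IEEEproof}
Let $\lambda\le\underline\lambda$, $h=\lambda/M$ and $\beta=(1-h)e^{-h}/M$. Then $J_K=h^2e^{-h}$, and $h\le h_0$ is equivalent to
\begin{equation}\label{eq:noprobe}
1-\beta(M+1)\le J_K.
\end{equation}
Consider any Poisson population. If some plan contains a mini-slot, at least one probe is sent, so $W\le J_K$ by \eqref{eq:noprobe}. Given that no plan does, $N_K$ is Poisson, and the conditional mean of $W$ is at most $J_K$. Hence $\E W\le J_K$. Since $J_K+\beta\lambda=he^{-h}=\Theta_0(\lambda)$, the proof of Theorem~\ref{thm:main} gives the first claim.

Conversely, suppose that $\Theta_k(\lambda)=\Theta_0(\lambda)$. We may take $\lambda$ finite. With $h=\min\{\lambda/M,1\}$, the vector $(0,\dots,0,h)$ maximizes \eqref{eq:Theta}, so it equals $g(\beta)$ for some $\beta$. Lemma~\ref{lem:dual} gives $\beta M=(1-h)e^{-h}$ in slot $K$ and \eqref{eq:noprobe} in slot $k$. Thus $h\le h_0$, and $\lambda\le\underline\lambda$.
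\end{IEEEproof}

The benefit of reservation reported in \cite{li} therefore disappears once energy is scarce enough. On the other hand, \eqref{eq:load} gives $g_K>0$ for every $\lambda>0$. The optimal loads always leave an unreserved data slot open, as \cite{li} advocates.

\subsubsection{Ample Energy}
In this regime the two converses are close.

\begin{corollary}
If $\lambda\ge\bar\lambda_k$, then
\begin{equation}
\lim_{n\to\infty}\frac{\Delta_n^*}{n}=\frac1{2\bigl(1-(1-1/e)^{k+1}\bigr)}.
\end{equation}
Moreover, every diffuse protocol has $\bar\Delta\ge(0.905-o(1))\Delta_n^*$ almost surely.
\end{corollary}
\begin{IEEEproof}
The limit follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}. For $K\le2$ every protocol is nested. For $K\ge3$, use Theorem~\ref{thm:general}. The ratio $(1-\rho^K)/(1-e^{-K/(e-1)})$ exceeds $0.905$, $0.931$ and $0.950$ for $K=3,4,5$, respectively. For $K\ge6$ it is at least $1-\rho^6>0.93$.
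\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:general} shows that correlated plans cannot replace collision detection. If idle slots and collisions can be told apart, one can use splitting \cite{qin}. Give the contenders unit-rate Poisson positions in $[0,K]$, divide this interval into $2^K$ equal cells, and bisect on the threshold below which nodes transmit. This fails only if the first two points share a cell or no point precedes the last cell. The failure probability is thus at most $K2^{-K}+e^{1-K}$, which gives an exponent of at least $\ln2\approx0.693$. Without collision detection, the exponent for a Poisson population is at most $1/(e-1)\approx0.582$.
\end{remark}

\begin{remark}
Suppose a mini-slot lasts $\delta>0$ data slots and $\lambda$ is measured per data-slot duration. The time conversion of \cite{li} turns \eqref{eq:limit} into
\[
\frac{1+k\delta}{2\Theta_k\bigl((1+k\delta)\lambda\bigr)}.
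\]
The best number of mini-slots for diffuse nested protocols minimizes this expression.
\end{remark}

\section{Numerical Results}
Table~\ref{tab} evaluates \eqref{eq:limit} through Lemma~\ref{lem:dual} for $M=7$, the packet cost used in \cite{li}. The entries are limiting values computed from the recursion.

\begin{table}[ht]
\centering
\caption{Limit of $\Delta_n^*/n$ in rounds, for $M=7$}
\label{tab}
\begin{tabular}{c|ccc}
\hline
$\lambda$ & $k=0$ & $k=1$ & $k=2$\\
\hline
$1$ & $4.04$ & $3.90$ & $3.89$\\
$2$ & $2.33$ & $2.02$ & $2.00$\\
$5$ & $1.43$ & $0.95$ & $0.86$\\
$\infty$ & $1.36$ & $0.83$ & $0.67$\\
\hline
\end{tabular}
\end{table}

Probing starts to help at $\underline\lambda\approx0.47$. The example $n=50$, $\xi=0.1$ of \cite{li} corresponds to $\lambda=5$. There the optimal loads for one mini-slot are about $(0.75,0.39)$, and the probe lowers the limiting AoI by a third. A second mini-slot matters little at $\lambda=1$ or $2$, but it gives a further reduction of about $20\%$ when energy is ample.

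\section{Conclusion}
Among diffuse nested protocols, the asymptotically best reaction to a failed probe is to draw new contenders. This holds for every number of mini-slots and every energy budget, and it gives the exact leading constant of the AoI with unlimited batteries. In the one-probe model of \cite{li}, nestedness is no restriction. For $k\ge2$ we have not proved Lemma~\ref{lem:nested} for arbitrary plans, and we know of no counterexample. Such a proof would extend \eqref{eq:limit} to all diffuse protocols.

\begin{thebibliography}{99}
\bibitem{yates} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{wu} X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' \emph{IEEE Trans. Green Commun. Netw.}, 2018.
\bibitem{zhao} F.~Zhao, N.~Pappas, M.~Zhang, and H.~H. Yang, ``Age of information in random access networks with energy harvesting,'' arXiv:2412.01192.
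\bibitem{ngo} K.-H. Ngo \emph{et al.}, ``Timely status updates in slotted ALOHA networks with energy harvesting,'' \emph{IEEE Trans. Commun.}, 2025.
\bibitem{li} Z.~Li, F.~Zhao, and H.~H. Yang, ``Probing for better age of information in energy-harvesting random access networks,'' arXiv:2604.25479.
\bibitem{yavascan} O.~T. Yavascan and E.~Uysal, ``Analysis of slotted ALOHA with an age threshold,'' \emph{IEEE J. Sel. Areas Commun.}, 2021.
\bibitem{chen} X.~Chen, K.~Gatsis, H.~Hassani, and S.~Saeedi Bidokhti, ``Age of information in random access channels,'' arXiv:1912.01473.
\bibitem{mista} M.~Ahmetoglu, O.~T. Yavascan, and E.~Uysal, ``MiSTA: An age-optimized slotted ALOHA protocol,'' arXiv:2105.05129.
\bibitem{shah} V.~Shah, N.~B. Mehta, and R.~Yim, ``Optimal timer based selection schemes,'' arXiv:0909.1241.
\bibitem{wang} D.~Wang, ``Optimal protocols for 2-party contention resolution,'' arXiv:2407.08845.
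\bibitem{neely} M.~J. Neely, ``Repeated games, optimal channel capture, and open problems for slotted multiple access,'' arXiv:2110.09638.
\bibitem{qin} X.~Qin and R.~Berry, ``Opportunistic splitting algorithms for wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2004.
\bibitem{lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.
\bibitem{lecam} L.~Le Cam, ``An approximation theorem for the Poisson binomial distribution,'' \emph{Pacific J. Math.}, vol.~10, pp.~1181--1197, 1960.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
The derivative of the objective in \eqref{eq:J} is
\[
(R_j-J_{j+1})(1-x)e^{-x}-\beta c_j.
\]
The function $(1-x)e^{-x}$ decreases strictly from $1$ to $0$ on $[0,1]$. When $\beta=0$, we have $J_{j+1}=1-\rho^{K-j}<R_j$. These facts give the stated unique maximizer. By uniqueness and compactness, $g(\beta)$ is continuous in $\beta$.

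We have
\[
\theta(g)-\beta\mathcal E(g)=\sum_{j=1}^K\pi_j\bigl(R_jg_je^{-g_j}-\beta c_jg_j\bigr),
\]
and every $\pi_j$ is positive. Backward induction shows that the maximum of this expression is $J_1$, attained only at $g(\beta)$. Hence, for every price and every $g$ with $\mathcal E(g)\le\lambda$,
\begin{equation}\label{eq:weak}
\theta(g)\le J_1+\beta\lambda,
\end{equation}
and equality forces $g=g(\beta)$.

Now $g(0)=(1,\dots,1)$ and $g(1/M)=0$. If $\lambda\ge\bar\lambda_k$, take $\beta=0$. Otherwise, continuity gives a price $\beta\in(0,1/M)$ with $\mathcal E(g(\beta))=\lambda$. In both cases $g(\beta)$ is feasible and attains equality in \eqref{eq:weak}. Finally, $\Theta_k(\lambda)=\min_\beta(J_1+\beta\lambda)$ is concave, and therefore continuous, on $(0,\infty)$.

\section{Proof of Lemma~\ref{lem:nested}}\label{app:nested}
\emph{Step 1: Two pathwise facts.}
Let $\tau$ be the first slot $l\ge j$ with $N_l=1$, and let $\tau=\infty$ if there is none. With $R_\infty=0$, define
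\[
W_j=R_\tau-\beta\sum_{l=j}^{\min\{\tau,K\}}c_lN_l,\qquad W_{K+1}=0.
\]
Then $W_1=W$, and
\begin{equation}\label{eq:rec}
W_j=-\beta c_jN_j+R_j\mathbf 1\{N_j=1\}+W_{j+1}\mathbf 1\{N_j\ne1\}.
\end{equation}

\emph{(F1) We always have $W_{j+1}\le R_j$.} This is clear for $j=K$. For $j\le k$, a later delivery costs at least $M$ units and so pays at most $1-\beta M=R_j$. Without a delivery the payoff is at most $0\le R_j$.

\emph{(F2) Adding a plan that is contained in a plan already present cannot increase $W_j$.} The addition raises only counts that were already positive, so it creates no success. If $\tau$ is unchanged, only the energy cost can change, and it cannot fall. Otherwise the success in slot $\tau$ becomes a collision. Then $R_\tau$ is replaced by the new $W_{\tau+1}$, which is no larger by (F1), and the cost up to slot $\tau$ does not fall.

\emph{Step 2: Two couplings.}
For $y\in[0,1]$, put
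\[
\psi(y)=\frac{d}{dy}\ln(e^y-y)=\frac{e^y-1}{e^y-y}\in[0,1].
\]
For $0<a\le1$, let $X_a$ and $Y_a$ be Poisson processes on $[0,a]$ with intensities $1$ and $\psi$. Set $\max\emptyset=0$.

\emph{(C1) The process $X_a$, conditioned to be nonempty, can be coupled to contain $Y_a$.} Draw an unconditioned $X_a$ and thin it with retention probability $\psi$ to obtain $Y_a$. If the draw is empty, replace it by an independent draw conditioned to be nonempty, and leave $Y_a$ empty.

\emph{(C2) The process $X_a$, conditioned on $|X_a|\ne1$, can be coupled to contain $Y_a$ and to have the same maximum.} For $0\le y\le a$,
\begin{align*}
\PP\bigl(\max X_a\le y\bigm||X_a|\ne1\bigr)
&=\frac{e^{-(a-y)}\phi(y)}{\phi(a)}=\frac{e^y-y}{e^a-a}\\
&=\exp\Bigl(-\int_y^a\psi\Bigr),
\end{align*}
which is $\PP(\max Y_a\le y)$. So the two maxima can be taken equal. If the common value is $0$, both processes are empty. Given a common value $y>0$, the remaining points of the first process form $X_y$ conditioned to be nonempty. Those of the second form $Y_y$. Now apply (C1).

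\emph{Step 3: Induction.}
We prove by backward induction on $j$ that $\E W_j\le J_j$ for every Poisson population with nested support on $\{j,\dots,K\}$. The case $j=K+1$ is trivial.

Let $s=\E N_j$. If $s=0$, then $\E W_j\le J_{j+1}\le J_j$, so assume $s>0$. Give each plan $S\ni j$ a subinterval of $[0,s]$ whose length is the mean number of nodes holding it. By nestedness, these intervals can be arranged so that $S\setminus\{j\}$ increases with position. The nodes transmitting in slot $j$ are then represented by a unit-rate Poisson process $X$ on $[0,s]$, independent of the other nodes.

For a finite set $A\subset[0,s]$, let $H(A)$ be the mean of $W_{j+1}$ when $X=A$, averaged over the other nodes. By (F2),
\begin{equation}\label{eq:mono}
H(A)\le H(A')\quad\text{if }A'\subseteq A,\ \max A'=\max A.
\end{equation}
Deleting slot $j$ from all plans preserves nestedness. Hence, for every Poisson process $Y$ of bounded intensity on $[0,s]$, the induction hypothesis gives
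\begin{equation}\label{eq:ih}
\E H(Y)\le J_{j+1}.
\end{equation}

\emph{Case $s\le1$.} By (C2), \eqref{eq:mono} and \eqref{eq:ih}, we have $\E[H(X)\mid|X|\ne1]\le J_{j+1}$. Then \eqref{eq:rec} gives
\[
\E W_j\le R_jse^{-s}-\beta c_js+\phi(s)J_{j+1}\le J_j.
\]

\emph{Case $s>1$.} Let $X'=X\cap[0,1]$ and $X''=X\cap(1,s]$. Define
\[
G=\{X''=\emptyset,\ |X'|\ne1\}\cup\{X''\ne\emptyset,\ X'\ne\emptyset\}.
\]
Slot $j$ fails on $G$. A Poisson variable of mean $1$ takes the values $0$ and $1$ with the same probability, so $\PP(G\mid X'')=\rho$. Thus conditioning on $G$ leaves the law of $X''$ unchanged.

Given $G$ and $X''$, couple $X'$ with a subset distributed as $Y_1$. Use (C2) if $X''$ is empty, and (C1) otherwise. The conditional law of $Y_1$ does not depend on $X''$. Therefore, given $G$, the union $Y=Y_1\cup X''$ is a Poisson process. Also $Y\subseteq X$ and $\max Y=\max X$. By \eqref{eq:mono} and \eqref{eq:ih}, $\E[H(X)\mid G]\le J_{j+1}$.

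Outside $G$, (F1) and \eqref{eq:rec} give $W_j+\beta c_jN_j\le R_j$. Hence
\[
\E W_j\le R_j/e+\rho J_{j+1}-\beta c_js.
\]
As $s>1$, this is at most the objective in \eqref{eq:J} at $x=1$. The induction is complete. At $\beta=0$ we have $J_1=1-\rho^K$, which gives the last assertion.

\section{Proof of Lemma~\ref{lem:general}}\label{app:general}
We use an orthonormal representation in the manner of Lov\'asz \cite{lovasz}. Write the population as the union of two independent, identically distributed Poisson populations. Then $N_j=A_j+A_j'$, where $A_j$ is Poisson with some mean $x_j$.

Define unit vectors in $\mathbb R^2$ by
\[
u=\bigl(\sqrt\rho,\,e^{-1/2}\bigr),\quad v(0)=(1,0),\quad v(1)=(0,1),
\]
and put $v(l)=u$ for $l\ge2$. The inner product $\langle v(l),v(l')\rangle$ lies in $[0,1]$ and vanishes when $l+l'=1$. Therefore
\begin{align*}
\PP(N_j\ne1\ \text{for all }j)
&\ge\E\prod_j\langle v(A_j),v(A_j')\rangle\\
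&=\Bigl\|\E\bigotimes_jv(A_j)\Bigr\|^2\\
&\ge\Bigl(\E\prod_j\langle v(A_j),u\rangle\Bigr)^2\\
&\ge\exp\Bigl(2\sum_j\E\ln\langle v(A_j),u\rangle\Bigr).
\end{align*}
The equality uses the independence of the two halves. The next line projects onto the unit vector $u^{\otimes K}$, and the last is Jensen's inequality.

With $a=\ln(1/\rho)$, the $j$th term of the exponent is $-e^{-x_j}(a+x_j)$. For every real $x$,
\[
e^{-x}(a+x)\le e^{a-1}=\frac1{e-1}.
\]
This proves the lemma.

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}
Call slot $j$ \emph{heavy} if $s=\E N_j>L$. Let $b_i$ be the probability that plan $i$ contains such a slot. Since $L\ge1$,
\[
\PP(N_j=1)\le\sum_ib_ie^{-(s-b_i)}\le se^{1-s}\le eL\epsilon.
\]

Delete all heavy slots from all plans. This preserves nestedness. Let $p_i\le\epsilon$ be the probability that the pruned plan of node $i$ is nonempty. Then $\sum_ip_i\le KL$.

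Replace node $i$ by a Poisson number of copies, with mean $a_i=-\ln(1-p_i)\le\sqrt2\,p_i$. Each copy independently draws the pruned plan conditioned to be nonempty. The copies form a Poisson population. Couple it with the original plans so that the pruned plan of node $i$ is that of its first copy, and is empty if there is no copy. Node $i$ has two or more copies with probability at most $a_i^2/2\le p_i^2$.

Let $B$ be the event that some node has two or more copies, or that some heavy slot has $N_j=1$. Then $\PP(B)\le(1+e)KL\epsilon\le4KL\epsilon$. Outside $B$, both systems have the same first successful slot, if any, and the Poisson system spends no more energy. So $W\le\widetilde W$ there.

In all cases $W-\widetilde W\le1+(k+M)\widetilde N$, where the total number $\widetilde N$ of copies is Poisson with mean at most $2KL$. Since $(\E\widetilde N^2)^{1/2}\le2KL+1$, the Cauchy--Schwarz inequality gives $\E W-\E\widetilde W\le r(\epsilon)$.

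\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:ach}
Write $\theta=\theta(g)$, and let $n$ be large. We first study the \emph{ideal system}, in which the battery condition is ignored.

From any age vector, with probability bounded below, there are $\Gamma$ silent rounds followed by deliveries from nodes $1,\dots,n$ in that order. This leads to one fixed age vector. The chain of ages and plans therefore has a unique stationary law, which is symmetric in the nodes. From any initial state, time averages of nonnegative functions converge almost surely to their stationary means. The first three steps below are in stationarity.

\emph{Step 1: The number of stale nodes.}
We use Le Cam's bound \cite{lecam} in its marked form. If independent plans are nonempty with probabilities $p_i$, their counts are within $\sum_ip_i^2$ in total variation of the Poisson population with the same means. Given $Q$, this distance is at most $K^2/m$, and the means are $\min\{1,Q/m\}g_j$. The throughput $\theta(\cdot)$ is increasing on $[0,1]^K$. Hence the conditional delivery probability is always at most $\theta+K^2/m$. It is at least $\theta-K^2/m$ when $Q\ge m$.

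The number of deliveries in the previous $\Gamma$ rounds is $n-Q$. Their conditional probabilities sum to at most $\Gamma(\theta+K^2/m)\le n-2m$. Azuma's inequality gives
\[
\PP(Q<m)\le e^{-m^2/(2\Gamma)}=e^{-\Omega(n^{1/3})}.
\]
The stationary throughput is thus $\theta_n=\theta+O(1/m)$, and $\E Q=n-\Gamma\theta_n=O(m)$.

\emph{Step 2: Age.}
A node of age at most $\Gamma$ does not transmit. The ages $1,\dots,\Gamma$ therefore have equal stationary probabilities, and they contribute at most $(\Gamma+1)/2$ to $\E\Delta_i$.

In every round, a stale node is the only one with a nonempty plan with probability at least $c/n$, where $c=e^{-2K}\sum_jg_j>0$. By stationarity, for integers $a\ge0$,
\[
\PP(\Delta_i>\Gamma+a)\le(1-c/n)^a\,\PP(\Delta_i>\Gamma).
\]
By symmetry, $\PP(\Delta_i>\Gamma)=\E Q/n$. Hence
\begin{equation}\label{eq:age}
\E\Delta_i\le\frac{\Gamma+1}2+\frac{\E Q}n\Bigl(\Gamma+\frac nc\Bigr)\le\frac n{2\theta}+O(m).
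\end{equation}

\emph{Step 3: Energy.}
Given $Q\ge m$, the mean number of transmissions made under plan $\{j\}$ in slot $j$ is $g_j$ times the probability that the other $Q-1$ stale nodes produce no earlier success. This is $g_j\pi_j+O(1/m)$. The reservation probability is also within $O(1/m)$ of its Poisson value. Given $Q<m$, the mean energy is at most $K(M+1)$. The network therefore spends $\mathcal E(g)+o(1)$ units per round. By symmetry each node spends $(\mathcal E(g)+o(1))/n$, which is less than $\xi$ for large $n$.

\emph{Step 4: Restoring the batteries.}
Fix such an $n$, and start the ideal system with all nodes stale. The transmissions do not depend on their exact initial ages. Each node's harvested energy minus spent energy tends to infinity almost surely. So there is an integer $b$ such that, with probability at least $1/2$, none of these differences ever falls below $-b$.

In the real system, call a round \emph{short} if some battery holds fewer than $M+1$ units at its start. From any state, with probability at least some $p>0$, all nodes stay silent and harvest in each of the next $\Gamma+b+M+1$ rounds. All nodes are then stale and hold at least $b+M+1$ units. With conditional probability at least $1/2$, no short round follows.

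Thus, given any history, the probability of only finitely many short rounds is at least $p/2$. By L\'evy's zero--one law, this event holds almost surely.

For each $t$, start an ideal system from the real age vector at round $t$, using the same random choices. Almost surely, each of these countably many systems has time-average age $\E\Delta_i$. The real system eventually coincides with one of them, so its AoI satisfies \eqref{eq:age}.

\end{document}
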